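# Near-Bipartiteness and Treewidth in EFX Orientation: Two Dichotomies for Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the EFX orientation problem, the agents are the vertices of a simple graph and the goods are its edges. Each edge must go to one of its ends so that the result is envy-free up to any good. For symmetric binary valuations, Blažej, Gupta, Ramanujan and Strulo proved that a solution exists whenever deleting one edge makes the graph bipartite (min-uncut number 1), and that the problem is NP-hard at min-uncut number 2.

We extend this threshold to a classification of all graph classes that are closed under those odd minors that do not increase the min-uncut number. This covers every minor-closed or odd-minor-closed class, with or without a bound on the min-uncut number. On such a class, the symmetric binary problem is solvable in linear time if the connected members with min-uncut number at least 2 and no bipartite end-block have bounded treewidth. Otherwise it is NP-complete. We prove a second dichotomy, over the same classes, for symmetric additive valuations with integer values in unary.

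We also show that hardness at min-uncut number 2 holds on planar graphs of maximum degree 3, and that the binary existence guarantee fails on every connected graph of min-uncut number at least 2.

## 1 Introduction

When goods cannot be split, some envy may be unavoidable: one painting cannot satisfy two heirs. *Envy-freeness up to any good* (EFX), going back to Caragiannis et al. [4], tolerates envy only if it disappears whenever a single good is removed from the envied bundle. This requirement has proved difficult to analyze in general, and much of the work on it concerns instances with additional structure.

**Our setting.** We use the graphical model of Christodoulou et al. [5]. Agents are vertices, goods are edges, and an agent values only its incident edges. An *EFX-orientation* is an EFX allocation that gives every edge to one of its ends. Deciding whether one exists is NP-complete [5], although on bipartite graphs one always does [17].

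The *min-uncut number* $\mathrm{uc}(G)$ is the least number of edges whose deletion makes $G$ bipartite. Blažej et al. [1] determined how complexity depends on this number for symmetric additive valuations. Binary instances with $\mathrm{uc}(G)=1$ always have a solution. The problem becomes NP-hard if $\mathrm{uc}(G)=2$, or if $\mathrm{uc}(G)=1$ and one edge may have a non-binary value. They also solved binary instances of bounded treewidth in linear time. A separate reduction of theirs gives hardness on planar graphs, with no bound on the min-uncut number.

Two later results are close to ours. Kanellopoulos et al. [9] extended tractability on bounded treewidth to polynomially bounded integer values. Zeng [16], continuing work of Zeng and Mehta [17], characterized the *strongly EFX-orientable* graphs, which have an EFX-orientation for all monotone valuations. These results provide tractable classes, but they do not say which other classes are tractable.

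**Our contributions.** We answer this question for a broad family of classes. A graph is an *odd minor* of $G$ if it can be obtained from a subgraph of $G$ by contracting all edges of an edge cut (possibly empty) and discarding loops and parallel copies. Call a class $\mathcal C$ *admissible* if, whenever $G\in\mathcal C$, it contains every odd minor $H$ of $G$ with $\mathrm{uc}(H)\le \mathrm{uc}(G)$. Minor-closed classes, odd-minor-closed classes and the classes $\{G:\mathrm{uc}(G)\le k\}$ are admissible, as are all their unions and intersections.

Call a connected graph *pruned* if none of its end-blocks is bipartite. Our main result is the following.

**Theorem 1.** *Let $\mathcal C$ be an admissible class, and consider EFX-orientation with symmetric, binary, additive valuations.*

1. *If the pruned graphs in $\mathcal C$ with min-uncut number at least 2 have bounded treewidth, the problem on $\mathcal C$ can be decided in linear time.*
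2. *Otherwise it is NP-complete, even on the planar members of $\mathcal C$ with min-uncut number at most 2.*

The binary complexity threshold of [1] corresponds to two choices of $\mathcal C$, namely $\mathrm{uc}\le1$ and $\mathrm{uc}\le 2$. For general values the boundary lies elsewhere, because a bipartite graph attached by a single bridge can already cause hardness.

**Theorem 2.** *Let $\mathcal C$ be an admissible class, and consider EFX-orientation with symmetric additive valuations whose values are non-negative integers given in unary.*

1. *If the connected graphs in $\mathcal C$ that are not strongly EFX-orientable have bounded treewidth, the problem on $\mathcal C$ can be decided in polynomial time.*
2. *Otherwise it is NP-complete, even on the planar members of $\mathcal C$ and with values in $\{0,1,2,3,4\}$.*

The algorithmic parts follow from [1, 9, 16] and one new reduction rule. The main work is in the hardness parts, which rest on a planar bipartite gadget with only two terminals. The same gadget strengthens both cases of [1, Theorem 2].

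**Theorem 3.** *EFX-orientation with symmetric additive valuations is NP-complete on planar graphs of maximum degree 3 under each of the following restrictions.*

1. *The min-uncut number is at most 2, the values are binary, and every component formed by the edges of value 1 is a path on two or five vertices.*
2. *The min-uncut number is at most 1, one edge has value $1/2$, and all other values are binary.*

Finally, the existence theorem of [1] has an exact converse. Most of the obstructions needed here appear in [16, 17]. We complete the list using a theorem of Seymour [13].

**Theorem 4.** *A graph has an EFX-orientation for every symmetric, binary, additive valuation if and only if each of its components has min-uncut number at most 1.*

Proofs of statements marked (♣) are in the appendix.

## 2 Preliminaries

All graphs are finite and simple. An *end-block* is a block containing at most one cut vertex. The min-uncut number of a graph is the sum of those of its blocks, and its treewidth is the maximum of theirs. We use the standard fact that every edge of a 2-connected non-bipartite graph lies on an odd cycle.

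*Instances.* An instance is a pair $(G,w)$ with $w\colon E(G)\to\mathbb Q_{\ge0}$. An agent values a bundle at the total weight of the edges in it that are incident with that agent. An edge of weight $c$ is a *$c$-edge*. The instance is *binary* if all weights are 0 or 1, and then $G_1$ denotes the spanning subgraph formed by the 1-edges.

*Orientations.* An orientation gives each edge to one of its ends, which then *holds* it. It is a *solution*, or EFX-orientation, if no agent prefers a proper subset of another agent's bundle to its own bundle. The problem EFX-orientation asks whether a solution exists. It belongs to NP, and components can be treated separately. Two agents share at most one edge, which gives the following description.

**Observation 5.** *Agent $u$ envies $v$ if and only if $v$ holds $uv$ and $w(uv)$ exceeds the value of $u$'s bundle. An orientation is a solution if and only if every envied agent holds exactly one edge.*

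We rely on the following results.

**Proposition 6** ([1, Theorems 1 and 5], [17, Lemma 4.1]). *Every binary instance with $\mathrm{uc}(G)\le1$ has a solution. Binary instances of bounded treewidth can be decided in linear time.*

**Proposition 7** ([16, Theorem 1.1]). *A connected graph $G$ is strongly EFX-orientable if and only if it is bipartite, or it has exactly one non-bipartite block $B$ and a vertex $v$ of degree 2 in $B$ such that $G-v$ is bipartite.*

**Proposition 8** ([9, Theorem 23]). *Instances of bounded treewidth with integer values in unary can be decided in polynomial time.*

**Proposition 9** ([14]; also [8, Theorem 10] combined with [11]). *For every planar graph $R$ of maximum degree 3, every graph of sufficiently large treewidth contains a bipartite subdivision of $R$ as a subgraph.*

For fixed $k$, one can test in linear time whether a graph has treewidth at most $k$ and, if so, find a tree decomposition of that width [2].

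## 3 Basic Properties of Solutions

### 3.1 Certificates for binary instances

A *certificate* for a binary instance is a vertex set $S$ with two properties:

- no 0-edge has both ends in $S$;
- every tree component of $G_1$ has a vertex, called a *root*, all of whose $G_1$-neighbors lie in $S$.

The next statement is a slight variant of the characterization of Zeng and Mehta [17, Lemma 3.1].

**Proposition 10** (♣). *Let $X$ be a set of vertices incident with no 1-edge. A binary instance has a solution in which the vertices of $X$ hold nothing if and only if it has a certificate containing $X$.*

### 3.2 Five small instances

Table 1 defines five planar graphs by listing their edges, which are of three kinds. The valuation on $K_4$ comes from [5], and those on the bowtie and the diamond come from [17].

| Graph | Heavy edges | Light edges | Middle edge | uc |
|---|---|---|---|---|
| $K_4$ | $ab,\ cd$ | $ac,\ ad,\ bc,\ bd$ | none | 2 |
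| bowtie | $ca_1,\ ca_2,\ b_1b_2$ | $a_1a_2,\ cb_1,\ cb_2$ | none | 2 |
| dumbbell | $aa_1,\ aa_2,\ bb_1,\ bb_2$ | $a_1a_2,\ b_1b_2,\ ab$ | none | 2 |
| diamond | $px,\ qy$ | $py,\ qx$ | $pq$ | 1 |
| double house | $op_1,\ p_2p,\ oq_1,\ q_2q$ | $op,\ oq,\ p_1p_2,\ q_1q_2$ | $pq$ | 1 |

*Table 1. In each graph the heavy edges form disjoint stars, and every vertex meets a light edge.*

A vertex set is *split* if it contains at least one end of every heavy edge and at most one end of every light edge.

**Observation 11.** *The first three graphs have no split set. In the last two, every split set contains both or neither of $p,q$.*

*Proof.* In $K_4$, each end of $ab$ is joined to each end of $cd$ by a light edge. A split set of the bowtie must contain $c$ and one of $b_1,b_2$. A split set of the dumbbell must contain $a$ and $b$. In each case the set contains both ends of a light edge.

In the diamond, $p\in S$ forces $y\notin S$ and hence $q\in S$. In the double house, $p\in S$ successively forces $o\notin S$, $q_1\in S$, $q_2\notin S$ and $q\in S$. The converses follow by symmetry. ∎

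**Lemma 12.** *Let $H$ be a graph from Table 1, with value 4 on the heavy edges and value 2 on the middle edge.*

1. *Suppose that the light edges have total value at most 1. Suppose also that $H$ lies in a larger instance in which the only other edge meeting $H$ is an edge $vu$ of value 3, where $v\in V(H)$ and $u\notin V(H)$. Then in every solution, $v$ holds $vu$ and at least one more edge.*
2. *If the light edges have value 0, then $H$ has no solution, but $H-f$ has one for every light edge $f$.*

*Proof.* (1) Consider a solution in which $v$ either does not hold $vu$ or holds nothing else. Every vertex of $H$ that holds no heavy edge then has value at most 3. Let $S$ be the set of vertices of $H$ whose bundle is a single edge of value at least 3.

Take a star of heavy edges. If its center holds one of these edges, the corresponding leaf envies the center, so the center lies in $S$. Otherwise the center envies every leaf, so all leaves lie in $S$. No vertex of $S$ holds a light edge, so no light edge has both ends in $S$. Thus $S$ is split. By Observation 11, $H$ is the diamond or the double house.

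Say that $p$ holds $pq$; the other case is argued in the same way. Then $p\notin S$, and so $q\notin S$. The heavy edge at $q$ is a whole star, so $q$ would belong to $S$ if it held that edge. The same is true if it held $vu$. Hence $q$ has value at most 1 and envies $p$, which therefore holds only $pq$. Now $S\cup\{p\}$ is a split set containing $p$ but not $q$, a contradiction.

(2) The same argument, with $vu$ absent, shows that $H$ has no solution. For the first three graphs, each component of $H-f$ has min-uncut number at most 1, so Proposition 6 applies after scaling. For the last two we may assume by symmetry that $f$ is $py$, $op$ or $p_1p_2$. Then Proposition 7 applies to $H-f$ with the vertex $p$. ∎

## 4 A Planar Bipartite Gadget

### 4.1 Planar formulas with only two constants

Bipartite instances always have solutions, so the clauses we encode in them will be satisfied both by the all-true and by the all-false assignment. Hardness must then come from two constants, whose values have to travel through the plane without crossings.

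A clause is *mixed* if it involves two or three distinct variables and has both a positive and a negative literal. Call a CNF formula *anchored* if it satisfies three conditions:

- it consists of one positive unit clause, one negative unit clause, and mixed clauses;
- its incidence graph, together with an edge between the two unit clauses, is planar;
- each variable occurs at most three times, and at most twice with each sign.

**Lemma 13.** *Satisfiability of anchored formulas is NP-hard.*

*Proof.* We reduce from Planar Monotone 3-SAT, which is NP-hard by de Berg and Khosravi [6]. Each clause has at most three literals, all of the same sign. The incidence graph is drawn without crossings, with the variables on the horizontal axis, the positive clauses and their edges above it, and the negative ones below it.

Unit propagation preserves this form. If it finds a conflict, we output $(x)\wedge(\neg y)\wedge(\neg x\vee y)$. So assume that every clause involves two or three distinct variables.

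**Step 1: shortening the positive clauses.** Replace each clause $(x\vee y\vee z)$ by
$$(x\vee\alpha),\qquad(\neg\alpha\vee y\vee\neg\beta),\qquad(\beta\vee z),$$
where $\alpha,\beta$ are new variables. This preserves satisfiability. In the drawing it only subdivides two edges twice each. Every clause above the axis is now mixed or a positive 2-clause.

**Step 2: spreading the constant true.** The drawing divides the open upper half-plane into regions, exactly one of which, $\infty$, is unbounded. A positive 2-clause and its two edges form an arc. Call the regions on the two sides of this arc *adjacent*.

Erasing all these arcs leaves a forest in which each component touches the axis in only one point. Such a forest does not separate the open half-plane. Hence the adjacency graph of the regions is connected.

Introduce a variable $u_R$ for each region $R$, and add the unit clause $(u_\infty)$. For each positive 2-clause $(a\vee b)$, name its two sides $R,R'$ so that $R$ is no farther from $\infty$ than $R'$ in the adjacency graph. Replace the clause by the three mixed clauses
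$$(\neg u_R\vee a\vee b),\qquad(\neg a\vee u_{R'}),\qquad(\neg b\vee u_{R'}).$$

A satisfying assignment of the old formula extends by setting every $u_R$ to true. Conversely, if $u_R$ is true, these clauses force both $a\vee b$ and $u_{R'}$. By induction on the distance from $\infty$, all region variables are true, and so all the old clauses hold.

The new incidences at $u_R$ form a subdivided star from $u_R$ to points on the boundary of $R$. They can therefore be drawn inside $R$.

**Step 3: the lower half-plane.** Perform Steps 1 and 2 below the axis with all signs reversed. This creates one negative unit clause. The two unit clauses lie in the two unbounded regions, and we can join them across the axis to the left of the drawing.

**Step 4: bounding occurrences.** We use the standard cycle of implications (see [15]). Replace a variable with $d\ge3$ occurrences by copies $x_1,\dots,x_d$, one per occurrence, in their cyclic order in the drawing. Add the clauses $(\neg x_i\vee x_{i+1})$, with indices modulo $d$. These clauses are mixed, preserve planarity and force the copies to be equal. Each copy occurs three times, and with both signs. ∎

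### 4.2 From formulas to instances

A *gadget* is a bipartite graph $\Gamma$ with two non-adjacent *terminals* $s,t$ on opposite sides of a fixed bipartition, such that $\Gamma+st$ is planar. As in [1], we represent variables by single edges and 3-clauses by five-vertex paths. Because our clauses are mixed, this can be done without odd cycles.

**Lemma 14.** *Given an anchored formula $\psi$, one can construct in polynomial time a gadget $\Gamma_\psi$ with binary values and the following properties.*

1. *Its maximum degree is at most 3, and each terminal meets exactly one edge, which has value 0.*
2. *Apart from the terminals, each component of its 1-edges is a path on two or five vertices.*
3. *It has a solution in which $s$ and $t$ hold nothing if and only if $\psi$ is satisfiable.*

*Proof.* For each variable $x$, create a 1-edge whose ends are named $x$ and $\neg x$. Each clause receives one vertex, called a *port*, for each of its literals:

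- A unit clause consists of its port alone. These two ports are $s$ and $t$.
- A 2-clause is a 1-edge between its two ports.
- A 3-clause is a path $c_1c_2c_3c_4c_5$ of 1-edges with ports $c_2,c_3,c_4$. The port $c_3$ belongs to the literal whose sign differs from the other two.

Join each port of a literal $\ell$ to the vertex $\neg\ell$ by a 0-edge.

Put the positive literals and their ports on one side, and the negative literals and their ports on the other. Put $c_1$ and $c_5$ on the side of $c_3$. This is a bipartition, and it separates $s$ from $t$. Each vertex of the incidence graph has degree at most 3 and has been replaced by a path. This preserves planarity, since three edges have only one cyclic order up to reflection. Properties 1 and 2 follow from the construction and the bounds on occurrences.

For property 3 we use Proposition 10 with $X=\{s,t\}$. Given a satisfying assignment, let $S$ consist of the true literals, one port of a true literal from each clause, and all vertices $c_1$. No 0-edge lies inside $S$. Each two-vertex path has an end in $S$, so its other end is a root. A five-vertex path has root $c_1$, $c_2$ or $c_5$ when its chosen port is $c_2$, $c_3$ or $c_4$, respectively. So $S$ is a certificate containing $s$ and $t$.

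Conversely, let $S$ be a certificate containing $s$ and $t$. For each variable, $S$ contains $x$ or $\neg x$; make one such literal true. In the path of a mixed clause, every vertex has a port among its neighbors. Hence every clause has a port in $S$, say of the literal $\ell$. Then $\neg\ell\notin S$, so $\ell$ is true. ∎

Let $H$ be a graph from Table 1, with values $1$, $1/2$ and $0$ on its heavy, middle and light edges. For a light edge $e$, let $H[e,\psi]$ be the instance obtained by deleting $e$ and identifying its ends with the terminals of $\Gamma_\psi$.

**Lemma 15.** *The graph of $H[e,\psi]$ is planar and has min-uncut number at most $\mathrm{uc}(H)$. The instance has a solution if and only if $\psi$ is satisfiable.*

*Proof.* Planarity follows from that of $H$ and $\Gamma_\psi+st$. Extend an optimal 2-coloring of $H$ by coloring $\Gamma_\psi-s$ according to its bipartition, keeping the color of $t$. The gadget edge at $s$ is then monochromatic exactly when $e$ was. This proves the bound on the min-uncut number.

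If $\psi$ is satisfiable, combine a solution of $H-e$ from Lemma 12(2) with a solution of $\Gamma_\psi$ in which $s$ and $t$ hold nothing.

Conversely, take a solution of $H[e,\psi]$. A terminal that holds a gadget edge holds a 0-edge and so is not envied. Giving $e$ to that terminal would yield a solution of $H$, contrary to Lemma 12(2). Hence neither terminal holds a gadget edge. The restriction to $\Gamma_\psi$ is a solution, so $\psi$ is satisfiable by Lemma 14. ∎

*Proof of Theorem 3.* Apply Lemmas 13–15 with $H=K_4$ for the first case and with the diamond for the second. Both graphs have maximum degree 3, and the substitution does not change the degrees of their vertices. ∎

### 4.3 Finding gadgets in graphs of large treewidth

A *model* of $H$ in $G$ consists of disjoint trees $T_x\subseteq G$ for $x\in V(H)$, together with one edge of $G$ between $T_x$ and $T_y$ for each $xy\in E(H)$. Every cycle of $H$ *lifts* to a cycle of $G$ made of these edges and of paths in the trees. The model is *faithful* if every cycle has the same parity as its lift.

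If $G$ is connected, we can make some tree of a model contain any prescribed vertex, by adding a shortest path from that vertex to the trees. This changes no lift.

**Observation 16.** *Faithfulness need only be checked on a basis of the cycle space of $H$. If $H$ has a faithful model in $G$, then $H$ is an odd minor of $G$.*

*Proof.* Let $M$ be the union of the trees and the chosen edges. Discarding tree edges is a linear bijection, over $\mathrm{GF}(2)$, from the cycle space of $M$ to that of $H$. This gives the first claim. In a faithful model, every cycle of $M$ thus has an even number of tree edges. The tree edges therefore form an edge cut of $M$, and contracting it gives $H$. ∎

For a gadget $\Gamma$, let $\Gamma^\circ$ be the graph obtained by identifying its terminals. It is simple, because the terminals are non-adjacent and have no common neighbor.

**Lemma 17.** *For every gadget $\Gamma$ there is a number $g(\Gamma)$ such that the following hold for every 2-connected graph $B$ of treewidth at least $g(\Gamma)$.*

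1. *For any distinct $a,b\in V(B)$, there is a model of $\Gamma$ in $B$ with $a\in T_s$ and $b\in T_t$.*
2. *If $B$ is not bipartite, then $\Gamma^\circ$ has a faithful model in $B$.*

*Proof.* Glue to $\Gamma$ a second copy of itself with the terminals exchanged, add the edge $st$, and extend the result to a plane triangulation on at least four vertices. Replace each vertex by a cycle in the usual way, obtaining a 2-connected cubic planar graph. Let $Y$ be this graph minus the edge $s't'$ that came from $st$. Then $Y$ has a model of $\Gamma$ with $s'\in T_s$ and $t'\in T_t$, and another with these roles exchanged.

Take three copies of $Y$ and join them in a ring, with an edge from $t'$ in each copy to $s'$ in the next. The resulting graph is cubic, planar and 2-connected. By Proposition 9, if the treewidth of $B$ is large enough, then $B$ contains a bipartite subdivision $W$ of it.

We first prove (1) with $W$ in place of $B$. Given distinct $a,b\in V(W)$, one subdivided copy of $Y$ contains neither of them. By Menger's theorem, $W$ has two disjoint paths from $\{a,b\}$ to this copy that meet it only at their ends. These ends must be its vertices $s'$ and $t'$. Adding the paths to the appropriate model in the copy gives the required model in $W$.

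For arbitrary $a,b\in V(B)$, first link them to $W$ by two disjoint paths in $B$, possibly of length zero. This proves (1).

For (2), take an odd cycle of $B$ through an edge of $W$. The vertices of $W$ on this cycle divide it into paths with distinct ends. At least one of these paths, $P$, has a parity that disagrees with the 2-coloring of $W$. Let $a,b$ be its ends. Then $P$ forms an odd cycle with every $a$–$b$ path of $W$.

Take a model of $\Gamma$ in $W$ with $a\in T_s$ and $b\in T_t$, and merge these two trees through $P$. This gives a model of $\Gamma^\circ$. Each cycle of $\Gamma^\circ$ comes from a cycle of $\Gamma$ or from an $s$–$t$ path of $\Gamma$. In the first case it is even, and its lift lies in $W$. In the second case it is odd, and its lift consists of $P$ and an $a$–$b$ path of $W$. So the model is faithful. ∎

## 5 Dichotomy I: binary valuations

### 5.1 Tractability: discarding bipartite end-blocks

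The *trunk* of a connected non-bipartite graph $G$ is obtained by repeatedly deleting a bipartite end-block, keeping its cut vertex. The trunk is pruned and has the same min-uncut number as $G$.

**Lemma 18.** *Let $(G,w)$ be a connected non-bipartite binary instance with trunk $K$. Deleting all 0-edges outside $K$ does not change whether a solution exists.*

*Proof.* Let $G'$ be the graph after the deletion. A certificate for $G$ is also one for $G'$.

Conversely, let $S'$ be a certificate for $G'$. Each component of $G-E(K)$ is bipartite and contains exactly one vertex $z$ of $K$. Choose the side of this component that contains $z$ if $z\in S'$, and the other side if not. Let $S$ be the union of the chosen sides. Then $S$ agrees with $S'$ on $K$, and no 0-edge of $G$ lies inside $S$.

Let $T$ be a tree component of $G_1=G'_1$. If $T$ has a vertex outside $V(K)\cup S$, then all neighbors of that vertex lie in $S$, so it is a root. Otherwise $S'\cap V(T)\subseteq S$, and a root for $S'$ is also a root for $S$. Thus $S$ is a certificate for $G$. ∎

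*Proof of Theorem 1(1).* Let $k\ge1$ be the bound on the treewidth. Bipartite components have solutions. For every other component, compute its trunk $K$, which belongs to $\mathcal C$, and test whether $K$ has treewidth at most $k$.

If it does not, then $\mathrm{uc}(K)\le1$, and the component has a solution by Proposition 6.

If it does, apply Lemma 18. Then delete the vertices of every component of $G_1$ that contains a cycle; a certificate never needs these vertices. Every remaining cycle lies in $K$, so the remaining graph has treewidth at most $k$, and Proposition 6 decides the instance. Every step takes linear time. ∎

### 5.2 NP-hardness on all other admissible classes

*Proof of Theorem 1(2).* Consider the two families
$$\text{bowtie}[cb_1,\psi]\qquad\text{and}\qquad\text{dumbbell}[ab,\psi],$$
where $\psi$ ranges over the anchored formulas. By Lemmas 13 and 15, it suffices to show that $\mathcal C$ contains all graphs of one family.

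Suppose instead that $\mathcal C$ misses the first graph for $\psi_1$ and the second for $\psi_2$. Define a gadget $\Gamma'$ with terminals $\sigma,\tau$ from three parts:

- a copy of $\Gamma_{\psi_1}$ with terminals $\sigma$ and $b_1$;
- a path $b_1b_2\tau$;
- a path $\sigma a_1a_2\tau$.

Identifying $\sigma$ and $\tau$ gives the graph of $\text{bowtie}[cb_1,\psi_1]$.

Choose a pruned $G\in\mathcal C$ with $\mathrm{uc}(G)\ge2$ and treewidth at least $\max\{g(\Gamma'),g(\Gamma_{\psi_2})\}$. Let $B$ be a block of maximum treewidth.

**Case 1: $B$ is not bipartite.** By Lemma 17(2), the graph of $\text{bowtie}[cb_1,\psi_1]$ has a faithful model in $G$.

**Case 2: $B$ is bipartite.** Then $B$ is not an end-block, so it has two cut vertices $z_1,z_2$. The components of $G-E(B)$ containing them are distinct. Each contains an end-block of $G$, and hence an odd cycle. So the component of $z_i$ has a faithful model of a triangle with $z_i$ in one of its trees.

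By Lemma 17(1), $B$ has a model of $\Gamma_{\psi_2}$ with $z_1\in T_s$ and $z_2\in T_t$. It is faithful because both graphs are bipartite. The three models together form a faithful model of the graph of $\text{dumbbell}[ab,\psi_2]$.

In either case, one of the two missing graphs is an odd minor of $G$ by Observation 16. Its min-uncut number is at most $2\le\mathrm{uc}(G)$, which contradicts admissibility. ∎

### 5.3 Graphs on which every binary instance has a solution

An *odd $K_4$* is a subdivision of $K_4$ in which all four triangles have become odd cycles.

**Proposition 19** (Seymour [13]; see [12, Theorem 75.3]). *A graph $G$ that contains no odd $K_4$ has $\mathrm{uc}(G)$ pairwise edge-disjoint odd cycles.*

**Lemma 20** (♣). *If a connected graph contains an odd $K_4$ or two edge-disjoint odd cycles, then some binary instance on it has no solution.*

*Proof of Theorem 4.* Sufficiency is Proposition 6, applied to each component. For necessity, apply Proposition 19 and Lemma 20 to a component of min-uncut number at least 2. ∎

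## 6 Dichotomy II: additive valuations

### 6.1 Hardness behind a bridge

For non-binary values, the part of the graph outside the trunk can encode an arbitrary anchored formula $\psi$. Extend $\Gamma_\psi$ by new vertices $v,u,r,z,s',t',z'$ and by edges with values
$$w(vu)=3,\qquad w(ur)=2,$$
$$w(us)=w(rt)=w(rz)=w(ss')=w(tt')=w(zz')=1.$$
Call the result $\Lambda_\psi$. The new edges form a tree in which $s$ and $t$ are at distance 3, so $\Lambda_\psi$ is planar and bipartite.

Let $H$ be a graph from Table 1, and identify any one of its vertices with $v$. Give the heavy edges value 4 and the middle edge value 2. Give one light edge $f=vv'$ at $v$ value 1, and the other light edges value 0. We denote this instance by $H\oplus_v\Lambda_\psi$. Its graph is planar and has min-uncut number $\mathrm{uc}(H)$.

**Lemma 21.** *The instance $H\oplus_v\Lambda_\psi$ has a solution if and only if $\psi$ is satisfiable.*

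*Proof.* Consider a solution. By Lemma 12(1), $v$ holds $vu$ and another edge, so $u$ cannot envy $v$. Hence $u$ holds both $ur$ and $us$, and nobody may envy $u$. Therefore $s$ holds $ss'$, and $r$ holds both $rt$ and $rz$. Since nobody may envy $r$, the vertex $t$ holds $tt'$. Now $s'$ envies $s$ and $t'$ envies $t$, so neither terminal holds an edge of $\Gamma_\psi$. By Lemma 14, $\psi$ is satisfiable.

Conversely, suppose that $\psi$ is satisfiable. Orient $\Gamma_\psi$ as in Lemma 14(3). Give $ur,us$ to $u$, give $rt,rz$ to $r$, and give $ss',tt',zz'$ to $s,t,z$, respectively. Give $vu$ to $v$. Along the new edges only $s,t,z$ are envied, and each of them holds one edge.

It remains to orient $H$. Start with a solution of $H-f$, which exists by Lemma 12(2). Both $v$ and $v'$ are envied in it. Otherwise, giving $f$ with value 0 to an unenvied end would solve $H$. In particular, $v'$ has value at least 2.

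We shift edges along a path of envy, in the spirit of [10]. Put $v_0=v$. As long as $v_i$ is envied, let $v_{i+1}$ be the agent that envies it, so that $v_i$ holds only $v_iv_{i+1}$. The values of the bundles strictly decrease along this sequence. It is therefore a path, and it ends at an unenvied agent $v_\ell$.

Move each edge $v_iv_{i+1}$ to $v_{i+1}$, and give $f$ to $v$. Counting $vu$, the vertex $v$ now has value 4, so no agent's value has decreased. We check the three kinds of edges of $H$.

- There is no envy along a moved edge, because its value equals the old value of its former holder.
- There is no envy along $f$, because $v'$ has value at least 2.
- Envy along any other edge was present before. It is directed at an agent off the path, whose bundle is still a single edge.

The orientation is therefore a solution. ∎

In particular, the problem is NP-hard on graphs consisting of a diamond joined by a bridge to a planar bipartite graph.

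### 6.2 The classification

Three of the graphs in Table 1 account for every failure of strong EFX-orientability.

**Lemma 22** (♣). *Let $G$ be connected and not strongly EFX-orientable. Then $G$ has a faithful model of a graph $H$ with $\mathrm{uc}(H)\le\mathrm{uc}(G)$, where $H$ is the bowtie, the diamond or the double house.*

*Proof of Theorem 2.* For (1), let $k$ be the bound on the treewidth. Every component of the input belongs to $\mathcal C$. A component of treewidth greater than $k$ is strongly EFX-orientable and so has a solution. The other components are decided by Proposition 8.

For (2), consider the finitely many pairs $(H,v)$ with $H$ as in Lemma 22 and $v\in V(H)$. By Lemmas 13 and 21, it suffices to find a pair for which $\mathcal C$ contains the graph of $H\oplus_v\Lambda_\psi$ for every anchored $\psi$. Suppose there is none. Choose one failing formula for each pair, and let $\Psi$ be the finite set of these formulas.

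For $\psi\in\Psi$, define a gadget $\Gamma^*_\psi$ with terminals $\sigma,\tau$. It consists of a 4-cycle $\sigma xqy$, an edge $q\tau$, and a copy of $\Lambda_\psi$ attached by identifying $v$ with $\sigma$.

Choose a connected $G\in\mathcal C$ that is not strongly EFX-orientable and has treewidth at least $\max_{\psi\in\Psi}g(\Gamma^*_\psi)$. Let $B$ be a block of maximum treewidth. We find a single pair $(H,v)$ with $\mathrm{uc}(H)\le\mathrm{uc}(G)$ such that $H\oplus_v\Lambda_\psi$ has a faithful model in $G$ for every $\psi\in\Psi$. By Observation 16 and admissibility, this contradicts the choice of $\Psi$.

**Case 1: $B$ is not bipartite.** Identifying the terminals of $\Gamma^*_\psi$ gives the diamond with $\Lambda_\psi$ attached at $p$. Lemma 17(2) provides the model, and $\mathrm{uc}(G)\ge1$.

In the remaining cases $B$ is bipartite. For any distinct $a,b\in V(B)$, there is then a faithful model of $\Lambda_\psi$ in $B$ whose tree $T_v$ contains both $a$ and $b$. To obtain it, apply Lemma 17(1) to $\Gamma^*_\psi$ and merge the trees along the path $\sigma xq\tau$. For $a\in V(B)$, let $G_a$ be the component of $G-E(B)$ containing $a$. At least one of these components is non-bipartite.

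**Case 2: two components $G_a,G_b$ are non-bipartite.** Then $\mathrm{uc}(G)\ge2$. Take faithful models of a triangle in $G_a$ and in $G_b$, with $a$ and $b$ each lying in a tree. Together with the model of $\Lambda_\psi$, they form a faithful model of the bowtie with $\Lambda_\psi$ attached at $c$.

**Case 3: exactly one component $G_a$ is non-bipartite.** It contains all non-bipartite blocks of $G$, so by Proposition 7 it is not strongly EFX-orientable. Take the model of $H$ in $G_a$ given by Lemma 22, and extend it so that $a$ lies in one of its trees. Let $v$ be the corresponding vertex of $H$. Adding the model of $\Lambda_\psi$, for any choice of $b$, gives a faithful model of $H\oplus_v\Lambda_\psi$. ∎

## 7 Concluding Remarks

On admissible classes, and unless P = NP, two arguments explain all the tractable cases for the valuations studied here. Either a component has a solution for every such valuation, or the part of it that matters has bounded treewidth. For binary values this part is the trunk, and for unary integer values it is the whole component.

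The unary encoding in Theorem 2(1) cannot be dropped unless P = NP, since large values make the problem NP-hard on graphs of bounded vertex cover number [7, 9]. We have not classified admissible classes for such values, nor classes closed only under subgraphs, nor multigraphs.

## A Appendix

### Proof of Proposition 10

Given such a solution, let $S$ consist of $X$ and all envied agents. No vertex of $S$ holds a 0-edge, so no 0-edge lies inside $S$. A tree component of $G_1$ has fewer edges than vertices, so one of its vertices holds no 1-edge. This vertex envies all its $G_1$-neighbors and is therefore a root.

Conversely, let $S\supseteq X$ be a certificate. Orient each tree component of $G_1$ away from a root. Every other component contains a cycle, so it can be oriented to give each of its vertices a 1-edge. Give each 0-edge to an end outside $S$. Only the chosen roots can envy. Their $G_1$-neighbors lie in $S$ and hold exactly one edge each, and the vertices of $X$ hold nothing. ∎

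### Proof of Lemma 20

The conclusion in Case 1 below is due to Zeng [16], and that in Case 2 to Zeng and Mehta [17]. Zeng also treats Case 3 when there are exactly two common vertices. The subgraphs that arise correspond to the 2-critical signed graphs of Cappello and Steffen [3]. We give one argument for all three cases.

We assign values on a subgraph, and give every other edge the value 0. We will ensure that no 1-edge joins two vertices that each meet at least two 1-edges. Then $G_1$ is a union of disjoint stars, so any certificate $S$ meets every 1-edge.

Suppose that a certificate $S$ exists. Say that a vertex *agrees* with the value 1 if it is in $S$, and with the value 0 otherwise. Every edge has an end that agrees with its value. On a path whose values alternate, each inner vertex agrees with exactly one of its two edges. There is one more edge than there are inner vertices, which gives:

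> $(*)$ Some end of an alternating path agrees with the value of the edge at that end.

This also holds when the two ends coincide.

**Case 1: there is an odd $K_4$.** Let $\ell_{xy}$ be the length of the path between branch vertices $x$ and $y$. The numbers $\ell_{xy}-1$ have even sum around every triangle. So there are labels $\lambda_x\in\{0,1\}$ with
$$\lambda_x+\lambda_y\equiv\ell_{xy}-1\pmod 2$$
for all $x\ne y$. After complementing the labels if necessary, we can name the branch vertices $a,b,c,d$ so that $\lambda_c=\lambda_d=0$.

Make all six paths alternating, as follows. The paths $ac,ad,bc,bd$ have value $\lambda_x$ at each end $x$. The paths $ab,cd$ have value $1-\lambda_x$ at each end $x$. Only $a$ and $b$ can meet two 1-edges, and if both do, the path between them starts with a 0-edge. So the condition on 1-edges holds.

By $(*)$ for the paths $ab$ and $cd$, some $x\in\{a,b\}$ disagrees with $\lambda_x$, and some $y\in\{c,d\}$ disagrees with $\lambda_y$. The path $xy$ then violates $(*)$.

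Otherwise, choose edge-disjoint odd cycles $C_1,C_2$ of minimum total length.

**Case 2: the cycles share at most one vertex.** Take a shortest path $P$ from $C_1$ to $C_2$, with ends $a\in C_1$ and $b\in C_2$, where possibly $a=b$. Assign alternating values, starting with 0, along the trail that goes from $a$ around $C_1$, along $P$, and around $C_2$. Only $b$ can meet two 1-edges.

By $(*)$ for $C_1$, the vertex $a$ agrees with 0. It follows that $b$ agrees with the last edge of the trail before $C_2$: this is immediate if $a=b$, and follows from $(*)$ for $P$ otherwise. Both edges of $C_2$ at $b$ have the opposite value, so $C_2$ violates $(*)$.

**Case 3: the cycles share at least two vertices.** The common vertices divide both cycles into *segments*. Let $A$ be a segment of $C_2$, and let $A'$ be the arc of $C_1$ with the same ends and the same parity. Exchanging $A$ and $A'$ turns $C_1$ into an odd cycle, and $C_2$ into an odd closed trail that is edge-disjoint from it. By minimality this trail is a cycle. So $A'$ has no common vertex in its interior, and it is a segment of $C_1$.

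Distinct segments of $C_2$ differ in their ends or, if there are only two, in parity. Thus $A\mapsto A'$ pairs the segments of the two cycles.

Make each $A$ and $A'$ alternating, with opposite values at a common end. At most one of the two is a single edge, and we give such an edge the value 0. No 1-edge then joins two common vertices, so the condition on 1-edges holds.

Apply $(*)$ to both $A$ and $A'$. If they are even, $S$ contains both or neither of their ends. If they are odd, $S$ contains exactly one. Since $C_2$ has an odd number of odd segments, going once around it gives a contradiction.

In each case there is no certificate, and by Proposition 10 there is no solution. ∎

### Proof of Lemma 22

If $G$ has two non-bipartite blocks, then $\mathrm{uc}(G)\ge2$, and $G$ has two odd cycles that share at most one vertex. Together with a shortest path between them, they form a faithful model of the bowtie.

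Otherwise, by Proposition 7, $G$ has exactly one non-bipartite block $B$, and $B-v$ is non-bipartite for every vertex $v$ of degree 2 in $B$. We find a faithful model of the diamond or the double house, both of which have min-uncut number 1.

Let $C$ be a shortest odd cycle of $B$; it is induced. An *ear* is a path of length at least 2 in $B$ that has distinct ends on $C$ and no other vertex on $C$. For an ear $P$, consider the arc of $C$ with the same ends and the same parity. If this arc has length at least 2, then $C\cup P$ is a faithful model of the diamond, with the other arc representing $pq$. We may therefore assume that every ear is odd and has adjacent ends.

By 2-connectivity, each component of $B-V(C)$ has at least two neighbors on $C$. It cannot have three. They would be the leaves of a subdivided claw centered in the component, and two legs of equal parity would form an even ear. So the neighbors of each component are exactly the two ends of one edge of $C$.

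Suppose that two components correspond to different edges of $C$. They provide two internally disjoint ears, each odd and of length at least 3. Contract $C$ to a triangle that retains these two edges, and contract each ear to length 3. This gives a model of the double house. Its triangle lifts to $C$ and its two 4-cycles lift to even cycles, so it is faithful by Observation 16.

In the remaining case, all components, if there are any, correspond to one edge $xy$ of $C$. Every vertex of $C-\{x,y\}$ then has degree 2 in $B$. Let $v$ be one of them. The graph $B-v$ contains an odd cycle $C'$, which must avoid all of $C-\{x,y\}$.

By Menger's theorem, $B$ has two disjoint paths from $\{x,y\}$ to $C'$, possibly of length zero, that meet $C'$ only at their ends. These paths also avoid $C-\{x,y\}$. Together with one of the two arcs of $C'$, they form an even $x$–$y$ path. This is an even ear, a contradiction. ∎
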